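\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Sy}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\vis}{\mathsf{vis}}
\newcommand{\de}{\mathsf{de}}
\newcommand{\ce}{\mathsf{ce}}
\newcommand{\spr}{\mathsf{sp}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\EX}{\mathsf{EX}\,}
\newcommand{\EF}{\mathsf{EF}\,}
\newcommand{\EG}{\mathsf{EG}\,}
\newcommand{\AX}{\mathsf{AX}\,}
\newcommand{\AG}{\mathsf{AG}\,}
\newcommand{\U}{\,\mathsf{U}\,}
\newcommand{\p}[1]{\mathit{#1}}
\newcommand{\EXP}[1]{\textup{#1\textsc{Exptime}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Sharp thresholds for pushdown module checking\\ with an approximately visible stack}
\author{Claude}
\date{Autonomous unpublished manuscript}

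\begin{document}
\maketitle

\begin{abstract}
Pushdown module checking with imperfect information is undecidable in general. It is decidable against CTL if the environment sees the stack content. By a result of Bozzelli, it is also decidable against the existential fragment ECTL if the environment sees the stack depth and the system is stable and has only environment configurations. We determine how far these two visibility assumptions can be relaxed. Suppose that after $n$ steps the environment can infer the stack content except for its topmost $f(n)$ symbols (in the first problem), or the stack depth up to an additive error $f(n)$ (in the second). For an arbitrary function $f$, each problem remains decidable if and only if $\liminf f(n)/\log\log n=0$. In the first problem, the threshold moves to $\sqrt n$ for one-counter systems and to $n$ for systems with visible stack depth. We also show that Bozzelli's \EXP{2} upper bound for the second problem is tight. If visible depth is replaced by an error bound given with the input, that problem becomes \EXP{3}-complete for a bound in unary and \EXP{4}-complete for a bound in binary. These three lower bounds hold for fixed formulas.
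\end{abstract}

\section{Introduction}

\noindent\textbf{Verification of open systems.}
Module checking~\cite{KVW01} asks whether a branching-time formula holds however the environment restricts the choices left to it. Under imperfect information~\cite{KV97}, the environment must treat alike any two computations that it cannot tell apart. For finite-state systems and CTL, both versions are decidable.

\head{Pushdown module checking.}
For open pushdown systems (OPDs), the answer depends on what the environment knows about the stack. Pushdown module checking (PMC) with imperfect information against CTL is undecidable in general, and decidable if the \emph{stack content} is visible~\cite{AMV07,ALMSV13}. Bozzelli~\cite{Boz11} studied the weaker assumption that the \emph{stack depth} is visible. She proved that CTL stays undecidable. She also proved a \EXP{2} upper bound for the existential fragment ECTL on stable OPDs having only environment configurations, which we call \emph{passive} OPDs. No matching lower bound was given. Later work on richer logics keeps the stack visible~\cite{MMS20}, assumes perfect information~\cite{BMP26}, or considers memoryless players~\cite{CSW17}.

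Both decidability results assume that some feature of the stack is known \emph{exactly}. We ask how much inaccuracy they tolerate. The \emph{depth error} of an OPD at time $n$ is the largest difference between the stack depths reached by two indistinguishable computations of length at most $n$. The \emph{content error} is the largest number of symbols that one of the two stacks has above their common bottom part. Visible depth gives depth error $0$, and visible content gives content error $0$.

\head{Our contribution.}
We locate the exact limit of both decidability results on these scales.
\begin{itemize}
\item Let $f:\mathbb N\to\mathbb N$ be arbitrary. PMC against ECTL for passive OPDs with depth error at most $f$ is decidable \emph{if and only if} $\liminf f(n)/\log\log n=0$. The same holds for PMC against CTL for arbitrary OPDs with content error at most $f$. Undecidability already holds for the formula $\EF\p{err}$.
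\item For CTL and the content error, the threshold is $\sqrt n$ if there is only one stack symbol, and $n$ if the stack depth is visible. Thus, Bozzelli's undecidability theorem needs hidden information lying linearly deep in the stack.
\item PMC against ECTL for passive OPDs with depth error at most $k$ is \EXP{2}-complete for each fixed $k$, and is hard already for visible depth. It is \EXP{3}-complete if $k$ is given in unary, and \EXP{4}-complete if $k$ is given in binary. Each lower bound holds for a fixed formula.
\end{itemize}

Several ingredients are classical. Depth error $0$ is the analogue of height-determinism of pushdown automata~\cite{NS07}. Gaps below $\log\log n$ are known for other resources, namely work space~\cite{SHL65} and the stack height needed to accept a word~\cite{PP23}. Our undecidability proofs use the usual splitting of a two-stack computation between two pushdown runs, the long running times of auxiliary pushdown machines~\cite{Coo71}, and Minsky's prime encoding~\cite{Min67}. The result closest to our \EXP{2} lower bound is the hardness of emptiness for alternating visibly pushdown automata~\cite{Boz07}, where the alternation is not limited by a fixed formula. We use the standard depth-first encoding of alternating computations (see~\cite{Wal00}), addressed cells as in~\cite{Boz11}, and error detection at a fixed distance as in~\cite{MS72}.

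\section{Preliminaries}

Logarithms are to base $2$. A path of a tree is a maximal, finite or infinite, sequence of successive nodes.

\subsection{Module checking with imperfect information}

We follow~\cite{Boz11}. A \emph{module} $\M$ is a Kripke structure whose states are partitioned into system and environment states, together with an equivalence $\cong$ that respects the partition. A state without successors is \emph{terminal}. The \emph{history} of a node of the computation tree is the sequence of $\cong$-classes from the root to that node. A \emph{strategy tree} is a nonempty prefix-closed part of the computation tree that
\begin{itemize}
\item keeps all children of each of its system nodes;
\item keeps at least one child of each of its non-terminal environment nodes;
\item contains either all or none of the nodes with any given history.
\end{itemize}
We write $\M\models_r\varphi$ if every strategy tree satisfies the CTL formula $\varphi$. The fragment ECTL consists of the formulas in positive normal form without universal path quantifiers. The module is \emph{stable} if, for all non-terminal states $s\cong s'$, each successor of $s$ is equivalent to some successor of $s'$.

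\subsection{Pushdown module checking with imperfect information}

An OPD $\Sy$ has a finite set $Q$ of control states, an initial state $q_0$, a stack alphabet $\Gamma$, and a bottom symbol $\flat$. A configuration is a pair $(q,\alpha)$ with $\alpha\in\Gamma^*\flat$, the top of the stack being on the left. Its depth is $|\alpha|-1$, and the initial configuration is $(q_0,\flat)$. Each transition changes the control state and performs an \emph{operation} of one of three kinds: internal, $\mathtt{push}(\gamma)$ with $\gamma\in\Gamma$, or $\mathtt{pop}(\gamma)$ with $\gamma\in\Gamma\cup\{\flat\}$. A pop is enabled only if $\gamma$ is on top, and $\mathtt{pop}(\flat)$ leaves the stack unchanged. The label of a configuration depends on its control state and top symbol.

Control states and stack symbols have visible parts $\vis(q)$ and $\vis(\gamma)$, where $\vis(\gamma)$ is a letter or the empty word.\footnote{In~\cite{Boz11} these maps are presented by visible and invisible variables, and labels are singletons. The presentations are interchangeable in polynomial time, and fixed formulas remain fixed.} Two configurations are equivalent if they agree on $(\vis(q),\vis(\alpha))$. The owner of a configuration depends only on the visible parts of its control state and top symbol, and equivalent configurations have the same owner. This defines a module $\M_\Sy$, and PMC asks whether $\M_\Sy\models_r\varphi$. The stack \emph{depth is visible} if no $\vis(\gamma)$ is empty. The \emph{content is visible} if, in addition, $\vis$ is injective on $\Gamma$.

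We call $\Sy$ \emph{passive} if $\M_\Sy$ is stable and has only environment states.\footnote{In~\cite{Boz11}, stability of an OPD is a condition on transitions: if two non-terminal pairs of a control state and a top symbol look alike, then each transition enabled at one is matched at the other by a transition of the same kind whose target state and pushed symbol have the same visible parts. For visible depth, see Remark~1 there. All passive OPDs that we construct satisfy this condition too.} We use three known results.
\begin{description}
\item[(K1)] PMC against CTL is decidable for OPDs with visible content~\cite{AMV07,ALMSV13}.
\item[(K2)] PMC is undecidable for passive OPDs with visible depth and CTL formulas whose only modalities are $\mathsf{EF},\mathsf{EX},\mathsf{AG},\mathsf{AX}$~\cite[Theorem~3]{Boz11}.
\item[(K3)] PMC against ECTL is in \EXP{2} for passive OPDs with visible depth~\cite[Theorem~5]{Boz11}.
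\end{description}

\head{Depth error and content error.}
The \emph{depth distance} of two stacks $\alpha,\alpha'$ is $\bigl||\alpha|-|\alpha'|\bigr|$. Their \emph{content distance} is $\max(|\alpha|,|\alpha'|)$ minus the length of their longest common suffix. One operation on one stack changes each distance by at most $1$. The \emph{depth error} $\de_\Sy(n)$ and the \emph{content error} $\ce_\Sy(n)$ are the maxima of these distances over all pairs of nodes of the computation tree that have the same history and are at most $n$ steps from the root. Both functions are nondecreasing. Moreover $\de_\Sy\le\ce_\Sy$, with equality if $|\Gamma|=1$.

A problem is \emph{decidable on a class} of OPDs if some algorithm halts with the correct answer on all instances from the class. Our reductions produce only instances from the class under consideration.

\head{Observations.}
The \emph{observation} of a transition consists of the visible part of its target state and the change it makes to $\vis(\alpha)$. This change is adding a given letter, removing a letter, or nothing. Two nodes have the same history iff they are reached with the same sequence of observations. A finite or infinite sequence $w$ of observations is \emph{maximal} if each finite prefix of $w$ belongs to some node and no proper extension of $w$ has this property. Let $T_w$ be the tree of all nodes whose observation sequence is a prefix of $w$.

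\begin{lemma}\label{lem:linear}
Let $\Sy$ be passive and $\varphi$ be in ECTL. Then $\M_\Sy\models_r\varphi$ iff $T_w\models\varphi$ for every maximal $w$.
\end{lemma}
\begin{proof}
By stability and maximality, each non-terminal node of $T_w$ has a child in $T_w$. Hence $T_w$ is a strategy tree. Conversely, every strategy tree $ST$ contains some $T_w$: as long as a node with the current observation sequence is non-terminal, extend the sequence by the observation of one of its children in $ST$. The leaves of $T_w$ are terminal, so paths of $T_w$ are paths of $ST$. By induction, an ECTL formula true at a node of $T_w$ is true at that node in $ST$.
\end{proof}

\subsection{Readers}

It is convenient to describe passive OPDs as automata that read a word chosen by the environment. A \emph{reader} $\R$ is a nondeterministic pushdown automaton without acceptance condition whose states are labeled by sets of propositions. Each transition reads one letter of an alphabet $\Sigma$ and performs one operation. A run \emph{stops} when no transition is available. For $w\in\Sigma^\omega$, let $\R(w)$ be the tree of runs on the prefixes of $w$. The reader is \emph{input-driven} if the letter determines the kind of the operation. Its errors are defined by comparing two runs on the same word of length at most $n$.

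A \emph{positive} formula is built from propositions by $\wedge$, $\vee$, $\mathsf{EX}$, $\mathsf{EF}$, $\mathsf{EU}$ and $\mathsf{EG}$. Such formulas belong to ECTL. On the trees $\R(w)$, we let $\mathsf{EG}$ range over infinite paths only.

\begin{lemma}\label{lem:reader}
From a reader $\R$ one can build in polynomial time a passive OPD $\Sy$ with the same stack alphabet such that, for each positive $\varphi$, $\M_\Sy\models_r\varphi$ iff $\R(w)\models\varphi$ for all $w\in\Sigma^\omega$. The errors of $\Sy$ exceed those of $\R$ by at most $2$. If $\R$ is input-driven, then $\Sy$ can be given visible depth.
\end{lemma}
\begin{proof}
The control states are the pairs $(p,a)$, where $a\in\Sigma$ and $p$ is a state of $\R$ or a new unlabeled state $\p{dead}$. Only $a$ is visible, and its initial value is arbitrary. Stack symbols have empty visible part. A transition of $\R$ from $p$ to $p'$ on $b$ gives transitions from each $(p,a)$ to $(p',b)$ with the same operation. For all $p\neq\p{dead}$, all $a,b$ and every operation, we add a transition from $(p,a)$ to the terminal state $(\p{dead},b)$. For the last claim, we instead give all stack symbols the same nonempty visible part, and add only the operations of the kind prescribed by $b$.

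In both cases, histories correspond to words over $\Sigma$, and each non-terminal configuration has a successor for every letter. So $\Sy$ is passive, and the trees of Lemma~\ref{lem:linear} are the trees $\R(w)$ with dead leaves attached to every node. Positive formulas are false at dead leaves, and a path avoiding these leaves is infinite. This gives the equivalence. The error bound holds because the parents of two nodes with equal histories are runs of $\R$ on the same word.
\end{proof}

\section{Pushdown module checking for OPD with bounded depth error}

This section is devoted to the following result.

\begin{theorem}\label{thm:complexity}
Consider PMC against ECTL for passive OPDs $\Sy$ such that $\de_\Sy(n)\le k$ for all $n$. The problem is
\begin{enumerate}
\item \EXP{2}-complete for each fixed $k\ge0$, and hard already for visible depth;
\item \EXP{3}-complete if $k$ is part of the input in unary;
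\item \EXP{4}-complete if $k$ is part of the input in binary.
\end{enumerate}
Each lower bound holds for a fixed formula.
\end{theorem}

\subsection{Lower bounds}

We proceed in two steps. First, we show that a reader whose runs have a private counter modulo $N$ can verify alternating computations in space $2^N$. Second, we implement this counter with depth error $O(\log N)$.

A \emph{clocked reader} $\R$ is an input-driven reader in which each transition also carries a guard, $c=0$ or $c\neq0$, and an increment $\delta\in\{0,1\}$. For $N\ge2$, the ordinary input-driven reader $\R[N]$ keeps a clock $c\in\mathbb Z_N$ in its control, initially $0$. It takes a transition only if the guard holds, and then adds $\delta$ to $c$. A run \emph{starts the clock} at a letter if it uses $\delta=0$ before this letter and $\delta=1$ from this letter on. From then on, $c=0$ holds exactly at the letters whose distance from that letter is a multiple of $N$. Let
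\[
\Phi\;=\;\EF\p{err}\ \vee\ \EG\p{live}\ \vee\ \EF\bigl(\p{sel}\wedge\E[\,\EX(\p{chk}\wedge\EF\p{ok})\U\p{done}\,]\bigr).
\]

\begin{lemma}\label{lem:atm}
From an alternating Turing machine $\T$ and an input $v$ one can build in polynomial time a clocked reader $\R$ with the following property. For each $N\ge2$ such that $2^N$ tape cells suffice for $\T$ on $v$, the machine accepts $v$ iff $\R[N](w)\not\models\Phi$ for some $w$.
\end{lemma}

\noindent\textbf{Preliminary step: encoding of accepting computations.}
We assume that $\T$ has two moves, $L$ and $R$, in each configuration. A configuration is a word in which exactly one symbol also carries the state. The $i$-th symbol of its $d$-successor, for $d\in\{L,R\}$, is a function $\p{next}_d$ of its symbols at positions $i-1,i,i+1$, with $\bot$ used outside the word.

A \emph{cell} is a tuple $(d,u_-,u,u_+)$. A \emph{row} is a sequence of cells with a common $d$ that lists these triples of symbols for a configuration of arbitrary length. The cell $(d',\cdot,u',\cdot)$ \emph{follows} the cell $(\cdot,u_-,u,u_+)$ if $u'=\p{next}_{d'}(u_-,u,u_+)$. A \emph{pseudo tree} is a finite ordered tree of rows such that:
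\begin{itemize}
\item the root is the initial configuration with any number of blanks, and the leaves are accepting;
\item an inner existential row has one child;
\item an inner universal row has two children, with $d=L$ and $d=R$ in this order.
\end{itemize}
Thus $\T$ accepts $v$ iff there is a pseudo tree whose rows have length $2^N$ and in which each cell of a child row follows the cell at the same position of its parent row. The \emph{traversal} of a pseudo tree pushes the cells of the root from left to right, traverses the subtrees, and then pops these cells.

We use a letter $\p{end}$ and letters $(\kappa,b)$, where $b$ is a bit and $\kappa$ is $\p{push}\ t$ for a cell $t$, or $\p{pop}$, $\p{wait}$ or $\p{last}$. All letters other than pushes and pops are internal. A \emph{block} consists of a push or pop letter, $N-2$ wait letters and one last letter. Its \emph{address} is the number spelled by its $N$ bits, least significant first. Consider three conditions on an infinite word $w$.
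\begin{description}
\item[(W1)] $w$ begins with $B_1\cdots B_\ell\,\p{end}$, where the $B_i$ are blocks whose first letters form the traversal of a pseudo tree. A pushed cell is first (resp., last) in its row iff its block has address $0$ (resp., $2^N-1$).
\item[(W2)] Modulo $2^N$, the address of $B_{i+1}$ minus that of $B_i$ is $1$ if both blocks push, $-1$ if both pop, and $0$ otherwise.
\item[(W3)] If a cell $t'$ of a child row is pushed with the same address as a cell $t$ of its parent row, then $t'$ follows $t$.
\end{description}
Under (W1) and (W2), a block that pushes or pops the $j$-th cell from the bottom, counting from $0$, has address $j\bmod 2^N$. Hence all rows have length $2^N$, and each cell is pushed and popped with its position in the row as address. So $\T$ accepts $v$ iff some $w$ satisfies (W1)--(W3).

\begin{proof}[Proof of Lemma~\ref{lem:atm}]
The reader is the union of three components. Its initial state is labeled $\p{live}$ and has the initial transitions of all three. No run continues beyond the first $\p{end}$. As usual, a component can keep a copy of its top stack symbol in its control.

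The \emph{first component} is deterministic and checks (W1). It starts the clock at the first letter to check the lengths of the blocks. To recognize traversals, it annotates each pushed cell with the machine state, if any, seen so far in its row, and it remembers the direction of the row just popped. The remaining tests use polynomially many control states. Its states are labeled $\p{live}$ until it finds a violation, when it enters an $\p{err}$-state, or reads $\p{end}$ at the correct moment, when it enters an unlabeled state. So it witnesses $\EF\p{err}\vee\EG\p{live}$ iff (W1) fails. We assume (W1) from now on.

The \emph{second component} chooses a letter of a block and starts the clock there. It remembers the bit, the kind of the block, and whether the earlier bits of the block are all $0$ or all $1$. With the kind of the next block, this determines the bit that (W2) prescribes $N$ letters later. The component enters an $\p{err}$-state if there is a next block and its bit is wrong. So it reaches $\p{err}$ iff (W2) fails. We now assume (W2) as well.

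The \emph{third component} marks one pushed cell $t$ on its stack and remembers $t$. While the mark is on the stack, it tags each further cell as lying in the row of $t$, in a child of that row, or higher up. At the end of a block it may enter a $\p{sel}$-state. From there it can only read a block that pushes a cell $t'$ which lies in a child of the row of $t$ and does \emph{not} follow $t$. At the end of this block it enters a $\p{done}$-state and stops.

At each of the $N$ letters of this block there is a second transition. It stores the bit, starts the clock, and enters a $\p{chk}$-state. From there the run continues deterministically, through unlabeled states, to the block that pops the mark. In that block it compares the stored bit with the bit of the unique letter read with $c=0$, and enters an $\p{ok}$-state iff they agree.

The two compared letters have the same position in their blocks. Hence the until formula in $\Phi$ holds at a $\p{sel}$-node iff such a $t'$ is pushed next and its address agrees with that of $t$ in all $N$ bits. So the third disjunct of $\Phi$ holds iff (W3) fails. Altogether, $\Phi$ fails on $\R[N](w)$ iff $w$ satisfies (W1)--(W3).
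\end{proof}

\noindent\textbf{Implementation of the clock.}
We store the clock in binary on top of the stack. To reach the symbols below, a run must pop the clock, and its control is too small to remember the value. We therefore let the environment list \emph{all} possible values, each of them twice. A run pops its clock against the first copy of its own value, and rebuilds the clock from the second copy.

\begin{lemma}\label{lem:clock}
There is a fixed positive formula $\Phi'$ with the following property. Let $\R$ be a clocked reader, $m\ge1$, $r=4(2^m-1)$ and $N=2^r$. In time polynomial in $|\R|$ and $m$ one can build a reader $\R'$ with depth error at most $5r+5$ such that $\Phi$ fails on some $\R[N](w)$ iff $\Phi'$ fails on some $\R'(w')$.
\end{lemma}
\begin{proof}
The letters of $\R'$ are the bits $0,1$ and the \emph{separators}: the letters of the alphabet $\Sigma$ of $\R$ and three new letters $\#,\$,\diamond$. The separators cut a word into \emph{fields} of bits. Let $z_0,\dots,z_{N-1}$ be the $r$-bit codes of $0,\dots,N-1$, least significant bit first. Define the \emph{pass} $s$ and the encoding $h$ by
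\[
s=z_0\#z_0\,\$\,z_1\#z_1\,\$\cdots\$\,z_{N-1}\#z_{N-1},
\qquad
h(a_1a_2\cdots)=1^r\;a_1\,s\diamond s\;a_2\,s\diamond s\cdots.
\]
An infinite word has the form $h(w)$ iff the following hold.
\begin{description}
\item[(F1)] Every field has length $r$.
\item[(F2)] The first field contains no $0$. The even-numbered separators are $\#$. An odd-numbered separator is $\$$ if the field before it contains a $0$. The remaining separators are alternately a letter of $\Sigma$ and $\diamond$, beginning with the former.
\item[(F3)] A field after $\#$ equals the previous field. A field after any other separator is the previous field plus $1$ modulo $N$.
\end{description}

A depth-first traversal of a complete binary tree of height $m$, pushing when it descends and popping when it ascends, takes exactly $r$ steps. This \emph{counting routine} needs $O(m)$ states and at most $m$ extra symbols on the stack, and it restores the stack. A run \emph{waits} through a field if it executes the routine on the bits of the field. It then reads at most $r$ bits of the field, and gets past the field only if its length is $r$. The reader $\R'$ is the union of a checker and a simulator.

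\smallskip\noindent\emph{The checker.}
It waits through every field and verifies (F2) in its control. On a letter of $\Sigma$ it performs an operation of the kind prescribed by that letter, using a dummy stack symbol. When (F1) or (F2) is violated, it enters a $\p{bad}$-state and stops. On reading a bit, it may also branch into a \emph{probe}. The probe remembers the bit and whether all earlier bits of the field are $1$. It skips $r$ letters with the counting routine, noting the separator among them. It then enters a $\p{bad}$-state if the next letter is not the bit prescribed by (F3), and in any case it stops. Thus $\R'(w')\models\EF\p{bad}$ iff $w'$ is not of the form $h(w)$.

\smallskip\noindent\emph{The simulator.}
It stops when (F2) is violated or a field is empty. It keeps the state of $\R$ in its control. Its stack consists of a \emph{base}, which is the stack of $\R$, and above it a \emph{register} of bits whose lowest symbol is flagged. It pushes a $0$ for each bit of the first field.

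In each pass it chooses exactly one pair of fields $z\#z'$ and waits through all other fields. It stops if the pass ends without a choice. While reading $z$ it pops the register, and it stops unless $z$ is exactly the register read from the top. In the first pass after $a\in\Sigma$, on reading the chosen $\#$, it executes a transition of $\R$ on $a$ whose guard agrees with $z$. While reading $z'$ it then pushes the bits of $z'+\delta$, discarding the final carry. In the second pass, $\#$ is read by an internal step and $z'$ is pushed unchanged.

On $h(w)$, exactly one choice succeeds in each pass. Each pass reverses the register, so after two passes the register holds the updated clock with its least significant bit on top.

The states that the simulator enters on letters of $\Sigma$ carry the proposition $\p{real}$ and the label of the current state of $\R$. Its other states, and the initial state of $\R'$, carry only $\p{aux}$. The real nodes of $\R'(h(w))$, each joined to its nearest real descendants, then form a copy of $\R[N](w)$. Let $\psi\mapsto\psi^\circ$ fix propositions, commute with $\wedge$ and $\vee$, and satisfy
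\begin{align*}
(\EX\psi)^\circ&=\p{real}\wedge\EX\E[\p{aux}\U\psi^\circ], &
(\EF\psi)^\circ&=\p{real}\wedge\EF\psi^\circ,\\
(\E[\psi\U\chi])^\circ&=\p{real}\wedge\E[(\p{aux}\vee\psi^\circ)\U\chi^\circ], &
(\EG\psi)^\circ&=\p{real}\wedge\EG(\p{aux}\vee\psi^\circ).
\end{align*}
By induction, $\psi^\circ$ holds exactly at the real nodes whose counterparts satisfy $\psi$. So we can take $\Phi'=\EF\p{bad}\vee\E[\p{aux}\U\Phi^\circ]$.

\smallskip\noindent\emph{The error.}
The bound must hold on all words, including those with fields of the wrong length. This needs an argument, because a run does not count while it pushes a register. Call a run \emph{main} if it has not entered a probe or a $\p{bad}$-state. Its stack consists of a base, a register, and at most $m\le r$ symbols of the counting routine. For the checker, the base consists of the dummy symbols and the register is empty.

Fix two main runs on the same word. By (F2), each of them performs one operation for the $i$-th letter from $\Sigma$, at that letter or later but before the next $\diamond$. The resulting depth of the base depends only on the letters from $\Sigma$ read so far. So the two bases differ in depth by at most $1$.

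We claim that, whenever a field begins, the two register lengths are equal or both belong to $\{0,r\}$. This holds initially. In a given field, the runs that do not wait either all push or all pop. If they get past the field and it has length $\ell$, then their register length goes from $0$ to $\ell$, or from $\ell$ to $0$, respectively. There are three cases.
\begin{itemize}
\item Both runs wait. Then their registers do not change.
\item Neither waits. Then the difference of the lengths is constant during the field, and the lengths are equal if both runs get past it.
\item Exactly one waits. Then the pair reads at most $r$ bits of the field, and gets past it only if $\ell=r$. In that case the run that does not wait had length $0$ or $r$ at the start. Hence both had length in $\{0,r\}$, and both still do.
\end{itemize}
This proves the claim, and shows that the register lengths never differ by more than $2r$. So two main runs differ in depth by at most $3r+1$. Finally, any two runs on the same word were both main at some moment at most $r+2$ steps earlier. The depth error is therefore at most $3r+1+2(r+2)=5r+5$.
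\end{proof}

\noindent\textbf{Proof of the lower bounds of Theorem~\ref{thm:complexity}.}
By~\cite{CKS81}, a language in \EXP{2}, \EXP{3} or \EXP{4} is accepted by an alternating machine in space $2^{p}$, $2^{2^{p}}$ or $2^{2^{2^p}}$, respectively, where $p\ge2$ is polynomial in the input length. Let $\R$ be given by Lemma~\ref{lem:atm}.

In the first case, apply Lemma~\ref{lem:reader} to the input-driven reader $\R[p]$, which has polynomial size. This gives a passive OPD with visible depth. In the other two cases, apply Lemma~\ref{lem:clock} and then Lemma~\ref{lem:reader}, and put $k=5r+7$. For \EXP{3}, take the least $m\ge1$ with $r\ge p$. Then $k=O(p)$ can be written in unary. For \EXP{4}, take $m=p$. Then $r\ge2^p$, and $k$ has $O(p)$ binary digits.

In all cases, the machine rejects iff the module reactively satisfies the fixed formula, $\Phi$ or $\Phi'$. Since the three classes are closed under complement, hardness follows.\qed

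\subsection{Upper bounds}

The upper bounds of Theorem~\ref{thm:complexity} follow from (K3) and the next lemma. The idea is to let the environment choose a reference depth that stays close to all possible depths.

\begin{lemma}\label{lem:depth}
From $k$ and a passive OPD $\Sy$ with $\de_\Sy\le k$, one can build in time $|\Sy|^{O(k+1)}$ a passive OPD $\Sy'$ with visible depth and a new proposition $\p{fault}$ such that, for each ECTL formula $\varphi$, $\M_\Sy\models_r\varphi$ iff $\M_{\Sy'}\models_r\varphi\vee\EF\p{fault}$.
\end{lemma}
\begin{proof}
The stack alphabet of $\Sy'$ is a copy of $\Gamma\cup\{\flat\}$, all of whose symbols have the same nonempty visible part. The visible part of a control state is a pair $(o,d)$, where $o$ is an observation of $\Sy$ and $d\in\{1,0,-1\}$. The hidden part is either $\p{fault}$ or a pair $(q,x)$ with $x\in(\Gamma\cup\{\flat\})^*$ and $1\le|x|\le2k+1$. Fault states are terminal and labeled $\p{fault}$.

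When the stack holds $\beta$ above its bottom, $(q,x)$ represents the configuration $(q,\alpha)$ with $x\beta=\alpha\flat^k$. Initially $(q,x)=(q_0,\flat^{k+1})$. The bounds on $|x|$ say exactly that the depth of $\alpha$ differs from $|\beta|$ by at most $k$. The label of the state, and whether it is terminal, are inherited from $q$ and the first symbol of $x$.

A non-terminal state has the following moves to each visible part $(o,d)$. It applies to $(q,x)$ any enabled transition of $\Sy$ with observation $o$. If $d=1$, it also moves the last symbol of the resulting word onto the stack. If $d=-1$, it also pops a symbol and appends it to the word. The move leads to $\p{fault}$ instead, by an operation of the kind prescribed by $d$, if there is no such transition, if $d=-1$ and $\beta$ is empty, or if the length would leave $[1,2k+1]$. Every pair $(o,d)$ is available at every non-terminal configuration, so $\Sy'$ is passive.

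We apply Lemma~\ref{lem:linear} to both systems. Maximal sequences of $\Sy'$ can be identified with sequences $(o_1,d_1)(o_2,d_2)\cdots$. If the tree of such a sequence has no fault, then $w=o_1o_2\cdots$ is maximal for $\Sy$ and the tree is a copy of $T_w$. Conversely, let $w$ be maximal for $\Sy$. The tree $T_w$ has a path with observation sequence $w$, by K\"onig's lemma if $w$ is infinite. Let $d_i$ be the change of depth in step $i$ of this path. With these choices, $|\beta|$ is always the depth on the path. Each non-terminal node of $T_w$ has a child in $T_w$, and $\de_\Sy\le k$, so no fault occurs. Hence the fault-free trees of $\Sy'$ are exactly the copies of the trees $T_w$.
\end{proof}

\section{Pushdown module checking for OPD with slowly growing error}

We now come to the main result.

\begin{theorem}\label{thm:threshold}
Let $f:\mathbb N\to\mathbb N$ be any function. In each row of the table, PMC against the given logic is decidable on the OPDs of the given class whose error is at most $f(n)$ for all $n$ if and only if $\liminf_{n\to\infty}f(n)/\theta(n)=0$.
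\begin{center}\upshape
\begin{tabular}{cllll}
 & class of OPDs & logic & error & $\theta(n)$\\ \hline
(a) & passive & ECTL & depth & $\log\log n$\\
(b) & all & CTL & content & $\log\log n$\\
(c) & one stack symbol & CTL & depth $=$ content & $\sqrt n$\\
(d) & visible depth & CTL & content & $n$
\end{tabular}
\end{center}
In all rows, undecidability holds already for passive OPDs. In rows (a)--(c) it holds for the formula $\EF\p{err}$.
\end{theorem}

\subsection{Undecidability results}

A \emph{two-stack machine} $\D$ has a finite control and two initially empty stacks over a common alphabet. An instruction $(p,i,\p{op},p')$ performs the operation $\p{op}$ on stack $i$ and changes the control from $p$ to $p'$. At most one instruction is enabled in each configuration, and $\D$ halts if there is none. The \emph{spread} $\spr_\D(t)$ is the largest content distance between the two stacks during the first $t$ steps. We first turn spread into error, and then show that halting is undecidable for machines of very small spread.

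\begin{lemma}\label{lem:twostack}
From $\D$ and $n_0\in\mathbb N$ one can compute a passive OPD $\Sy$ with the same stack alphabet such that $\M_\Sy\models_r\EF\p{err}$ iff $\D$ halts. Moreover, $\ce_\Sy(n)=0$ for $n\le n_0$, and $\ce_\Sy(n)\le\spr_\D(n)+3$ for all $n$.
\end{lemma}
\begin{proof}
We define a reader whose letters are the instructions of $\D$. It ignores the first letter and splits into two deterministic copies. Copy $i$ keeps the control state of $\D$ and stack $i$. It executes each instruction read, ignoring operations on the other stack. If the source state of the instruction is wrong, it enters an $\p{err}$-state by an internal step. If the instruction pops from stack $i$ a symbol that is not on top, it pops the actual top symbol and enters an $\p{err}$-state. In both cases it then stops. So an infinite word avoids $\p{err}$ iff, after its first letter, it lists an infinite computation of $\D$.

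As long as the word follows the computation of $\D$, the two copies hold the two stacks of $\D$. At the first instruction that is not enabled, at least one copy enters $\p{err}$ and at most one stack changes. After that there is at most one run. Hence the content error of the reader is at most $\spr_\D(n)+1$. Apply Lemma~\ref{lem:reader}, and precede the initial state by a chain of $n_0$ internal transitions through new environment states with new, distinct visible parts.
\end{proof}

\begin{lemma}\label{lem:spread}
For each rational $\varepsilon>0$, the halting problem reduces to halting of two-stack machines of either of the following kinds:
\begin{enumerate}
\item machines with $\spr_\D(t)\le4+\varepsilon\log\log t$ for all $t\ge2$;
\item machines with one stack symbol and $\spr_\D(t)\le2+\varepsilon\sqrt t$ for all $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{First kind.} Let $\T$ be a deterministic Turing machine started on a blank one-way tape. Fix an integer $B$ with $\log B\ge\max(1,1/\varepsilon)$. We first describe a machine with a work tape and one pushdown store, working in stages $j=1,2,\dots$.

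Stage $j$ begins by extending the work tape to $j$ cells. The machine then simulates the first $j-1$ steps of $\T$, counting them on a separate track, and halts if $\T$ does. Otherwise it writes $c=B^j-1$ on the tape in base $B$ and calls the recursive procedure
\[
\textsc{Delay}:\qquad\textbf{if } c>0 \textbf{ then } \{\,c:=c-1;\ \ \textsc{Delay};\ \ \textsc{Delay};\ \ c:=c+1\,\}.
\]
Return addresses are kept on the pushdown store. The call terminates after at least $2^{B^j-1}$ steps.

The two-stack machine $\D$ keeps the pushdown store at the bottom of \emph{both} stacks. The work cells lie on top, over a disjoint alphabet: those left of the head on stack $1$, and the others on stack $2$. A head move transfers a cell between the stacks. An end of the tape is detected by popping a symbol that is not a work cell, and restoring it at once. To operate on the pushdown store, $\D$ marks the head position, transfers all cells to stack $2$, and performs the operation on stack $1$. It then transfers all cells to stack $1$, performs the operation on stack $2$, and returns to the mark. Clearly, $\D$ halts iff $\T$ does.

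At every moment of stage $j$, the two stacks can be obtained from two equal stacks by at most $j+2$ operations. One accounts for a half-finished pushdown operation, one for an end test, and $j$ for the work cells. So their content distance is at most $j+2$. If time $t\ge2$ falls in stage $j$, then $t\ge2^{B^{j-1}-1}$, and hence $B^{j-1}\le2\log t$. This gives $j\le2+\varepsilon\log\log t$, as required.

\smallskip\noindent\emph{Second kind.} The stacks are now counters. Starting from $(y,0)$, the machine can test whether a constant divides $y$, multiply $y$ by a constant, or divide it exactly by one. It does so by moving the value to the second counter and back. Neither counter exceeds the larger of the old and the new value, and a test takes at least $y$ steps.

Let $\mathcal Z$ be a two-register Minsky machine started with empty registers. Halting of such machines is undecidable~\cite{Min67}. The machine $\D$ works in rounds $x=1,2,\dots$, where round $x$ starts with counters $(x,0)$. It first tests whether $x$ is coprime to $30$. If so, it simulates $\mathcal Z$ from the beginning. Register values $a,b$ after $s$ steps are represented by
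\[
y=x\cdot2^a\,3^b\,5^s/17^s .
\]
While $17$ divides $y$, the machine divides by $17$, multiplies by $5$, and performs one step of $\mathcal Z$. It halts if $\mathcal Z$ does. As $5\cdot3<17$, the value never exceeds $x$. When $17$ no longer divides $y$, the machine removes all factors $2$ and $3$ and then exchanges each factor $5$ for $17$. This restores $x$ without exceeding it. Whatever the outcome of the first test, the round ends with an increment.

Round $17^s$ simulates $s$ steps, so $\D$ halts iff $\mathcal Z$ does. Finally, fix an integer $L\ge2/\varepsilon^2$ and insert $L-1$ internal instructions after each instruction. Round $x$ now takes at least $Lx$ steps. If time $t$ falls in round $x$, then $t\ge L(x-1)^2/2$. So up to time $t$ both counters are at most $x+1\le2+\varepsilon\sqrt t$.
\end{proof}

\noindent\textbf{Proof of undecidability in Theorem~\ref{thm:threshold}.}
Assume that $\liminf f(n)/\theta(n)>0$. In rows (a)--(c), fix a rational $\varepsilon>0$ and $n_0\ge2$ such that $f(n)\ge7+\varepsilon\,\theta(n)$ for all $n>n_0$. By Lemmata~\ref{lem:twostack} and~\ref{lem:spread}, the halting problem reduces to PMC against $\EF\p{err}$ for passive OPDs of the required class with $\de_\Sy\le\ce_\Sy\le f$.

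In row (d), fix $L$ such that $\lfloor n/L\rfloor\le f(n)$ for all $n$. We slow down an instance of (K2) by the factor $L$. The new control states are the pairs $(q,i)$ with $0\le i<L$, with visible part $(\vis(q),i)$. Internal transitions lead from $(q,i)$ to $(q,i+1)$, and each old transition from $q$ to $q'$ now leads from $(q,L-1)$ to $(q',0)$. Configurations with $i=0$ keep their labels and also receive the proposition $\p{real}$.

The new OPD is passive and has visible depth. The inserted steps cannot be pruned, so the strategy trees of the two systems correspond. In the formula, replace $\mathsf{EX}$ and $\mathsf{AX}$ by their $L$-fold iterates, $\EF\psi$ by $\EF(\p{real}\wedge\psi)$, and $\AG\psi$ by $\AG(\neg\p{real}\vee\psi)$. This preserves the answer. Up to time $n$ the stack depth, and hence the content error, is at most $\lfloor n/L\rfloor\le f(n)$.\qed

\subsection{Decidability results}

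The constructions above are optimal because an unbounded error cannot grow more slowly.

\begin{lemma}\label{lem:gap}
Let $e_\Sy$ denote either $\de_\Sy$ or $\ce_\Sy$.
\begin{enumerate}
\item Given $\Sy$ and $k$, it is decidable whether $e_\Sy(n)\le k$ for all $n$.
\item If $e_\Sy$ is unbounded, then $e_\Sy(n)=\Omega(\log\log n)$. If in addition $|\Gamma|=1$, then $e_\Sy(n)=\Omega(\sqrt n)$.
\item If the depth is visible and $\ce_\Sy$ is unbounded, then $\ce_\Sy(n)=\Omega(n)$.
\end{enumerate}
These bounds hold for all sufficiently large $n$, with constants depending on $\Sy$.
\end{lemma}
\begin{proof}
We build a pushdown system $\mathcal P_k$ that follows two computations with equal observations. Cut their stacks as $x\beta$ and $x'\beta'$ with $|\beta|=|\beta'|$. For the depth error, $|\beta|$ is the length of the shorter stack. For the content error, $\beta=\beta'$ is the longest common suffix. In both cases the distance is $\max(|x|,|x'|)$, and a joint step moves the cut by at most one position.

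The control of $\mathcal P_k$ holds the two control states, the words $x,x'$ of length at most $k$, and the top symbols of $\beta$ and $\beta'$. The rest of $\beta$ and $\beta'$ is stored on two tracks of its stack. Each joint step is simulated by one transition, and a step that makes the distance exceed $k$ leads to a target state. So the target is reachable within $n$ steps iff $e_\Sy(n)>k$. Reachability in pushdown systems is decidable, which gives the first claim.

In a pushdown system with $s$ states, the runs from the initial configuration to a given state are generated by a context-free grammar with $O(s^2)$ nonterminals and right-hand sides of bounded length. A shortest such run therefore has length $2^{O(s^2)}$. For fixed $\Sy$ and $k\ge1$, the system $\mathcal P_k$ has $2^{O(k)}$ states. Thus, if $e_\Sy$ is unbounded, there is a constant $C$ with $e_\Sy(2^{2^{Ck}})>k$ for all $k\ge1$. As $e_\Sy$ is nondecreasing, $e_\Sy(n)=\Omega(\log\log n)$.

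If $|\Gamma|=1$, we keep the smaller depth in a counter with zero tests, and the signed difference of the depths in the control. This uses $O(k)$ states. We let the target state empty the counter. In a one-counter system with $s$ states, if one configuration with counter $0$ is reachable from another, then it is reachable in at most $14s^2$ steps~\cite[Theorem~2.1]{CCHPW19}. So $e_\Sy(Ck^2)>k$ for some $C$ and all $k\ge1$, which completes the second claim.

If the depth is visible, two computations with equal observations always have equal depths. Together they form a run of a pushdown system with states $Q\times Q$ and stack alphabet $\Gamma\times\Gamma$. The content distance is the number of stack cells from the top down to, and including, the lowest cell with unequal components. Take a run that ends with more than $|Q|^2$ such cells, and consider the moments just after these cells were pushed. Two of these moments have the same control state. The segment between them increases the depth and never touches the stack present at its start. It can therefore be repeated any number of times, and each repetition increases the content distance. This gives the third claim.
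\end{proof}

\begin{lemma}\label{lem:content}
From $k$ and any OPD $\Sy$ with $\ce_\Sy\le k$, one can compute an OPD $\Sy'$ with visible content that has the same strategy trees, up to isomorphism of labeled trees.
\end{lemma}
\begin{proof}
A \emph{window} is a pair $(q,x)$ with $x\in(\Gamma\cup\{\flat\})^*$ and $1\le|x|\le k+1$. A control state of $\Sy'$ has a hidden window $(q,x)$. Its label and owner are inherited from $q$ and the first symbol of $x$. Its visible part consists of this owner, the last observation of $\Sy$, and a set $K$ of windows containing $(q,x)$. The visible stack holds a word $\beta$ over a copy of $\Gamma\cup\{\flat\}$.

We maintain the following invariant. A node of $\Sy'$ represents a node of $\Sy$ with configuration $(q,x\beta)$, and the pairs $(q',x'\beta)$ with $(q',x')\in K$ are exactly the configurations of the nodes with the same history. Initially $K=\{(q_0,\flat)\}$ and $\beta$ is empty.

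To simulate an enabled transition with observation $o$, apply it to the hidden window. Let $K'$ be the set of all results of applying enabled transitions with observation $o$ to members of $K$. In the same step, adjust all words in $K'$, including the hidden one, as follows.
\begin{itemize}
\item If some word is empty, pop a symbol of $\beta$ and append it to all words. Here $\beta$ is itself one of the represented stacks. So $\beta$ is nonempty, and all words had length at most $k$.
\item If all words have length at least $2$ and end in the same symbol, remove this symbol from them and push it. All words had length at most $k+2$.
\item Otherwise, change nothing. If some word has length $1$, then all have length at most $k+1$. If not, each word differs from some other word in its last symbol, and so has length at most $k$.
\end{itemize}
Thus, at reachable configurations, the result is again a set of windows and the invariant is preserved. Transitions that would not produce windows are omitted.

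The visible part of a configuration of $\Sy'$ is determined by the observation sequence of $\Sy$, and it displays the last observation. Hence the natural bijection between the two computation trees preserves labels, owners, and equality of histories in both directions. It therefore preserves strategy trees.
\end{proof}

\noindent\textbf{Proof of decidability in Theorem~\ref{thm:threshold}.}
Assume that $\liminf f(n)/\theta(n)=0$, and let $\Sy$ be in the given class with error at most $f$. If this error were unbounded, Lemma~\ref{lem:gap} would give $f(n)=\Omega(\theta(n))$, a contradiction. So the error is bounded, and we find a bound by testing $k=0,1,2,\dots$ with the first part of that lemma. In row (a), we conclude by Lemma~\ref{lem:depth} and (K3). In rows (b)--(d), we conclude by Lemma~\ref{lem:content} and (K1).\qed

\section{Conclusion}

The decidability of PMC against CTL with visible content, and against ECTL for passive OPDs with visible depth, survives an error of $o(\log\log n)$. It does not survive an error of $\varepsilon\log\log n$ for any $\varepsilon>0$. For passive OPDs and ECTL, we have also determined the complexity under a bounded depth error. We leave open the exact complexity of PMC against CTL when a bound on the content error is part of the input. The subset construction of Lemma~\ref{lem:content} gives decidability, but we do not claim that it is optimal.

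\end{document}
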